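# A Short Proof of the Privacy Guarantee for Random Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—DPMix, due to Lee, Kim, Lee, Suh and Ramchandran, publishes noisy averages of ℓ randomly chosen data points. Its privacy guarantee rests on a subsampling theorem of Wang, Balle and Kasiviswanathan, whose proof passes through divergences among three distributions. We prove the guarantee from first principles in about a page, by bounding the probability of a single event and integrating that bound over a threshold. No privacy theorem is assumed. The proof covers all parameter values and halves each constant 4 in the guarantee. The Rényi bound behind it is within a factor of two of the exact value.**

## I. Introduction

Averaging several sensitive records weakens the influence of each one, and choosing the records at random weakens it further. The DPMix algorithm of Lee et al. [1] uses both effects to publish a synthetic dataset with little added noise. The main theorem of [1] is an explicit differential privacy guarantee for this dataset.

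The argument in [1] is brief because the difficult step is imported from [2, Theorem 27]. Written out in full, that route has four parts:

- a privacy notion based on ternary Pearson–Vajda divergences, with its own subsampling theorem;
- a binomial expansion relating this notion to the Rényi divergence;
- separate lemmas that convert ternary divergences back into binary ones;
- additional hypotheses on the base mechanism, which must be checked for Gaussian noise.

In this note, we keep the binomial expansion and replace the other three parts by one linear inequality and one integral. Sampling at rate $p$ turns a bound at likelihood-ratio threshold $1+t$ into a bound at threshold $1+pt$. This is a dilation in $t$, so integrating against $t^{j-2}$ multiplies the $j$th moment by $p^j$, which is the factor the theorem needs. Since we only average probabilities of one event, no convexity property of divergences is required.

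### A. Related work

*1) Privacy of random mixing:* Saha et al. [3] analyze a class-wise variant of DPMix with a dimension-free sensitivity. Like [1], they quote the subsampling bound of [2].

*2) Rényi bounds for sampling without replacement:* The closest earlier work is [2]. From it we borrow the binomial expansion, the Cauchy–Schwarz bound for odd moments, and the pair of datasets in our lower bound. Schuchardt et al. [4] recover bounds of [2] through conditional couplings and joint convexity. For Gaussian noise, Birrell et al. [5] sharpen the leading term by a Taylor expansion with remainder estimates, and Bok [6] reduces the analysis to a one-parameter maximization over planar Gaussian mixtures. These two works use longer arguments to reach different formulas, and we claim no numerical improvement over them.

*3) Amplification for approximate differential privacy:* Our single-event inequality is the Gaussian case of a standard lemma [7, Theorem 9]. We reprove it along the usual lines [8], [9]. It is also known that Rényi divergences can be recovered from such inequalities; see [7, Theorem 6] and the frameworks of [10], [11]. Our last step is the composition and conversion argument of Mironov [12].

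The ingredients are therefore known. Our contribution is to combine them into a direct, term-by-term derivation of the formula in [1], which we have not found in the literature.

### B. Notation

We write $x_+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean norm. A distribution and its density share a symbol, so $P(A)$ is a probability and $P/Q$ is a likelihood ratio. Expectation under $Q$ is written $\mathbb E_Q$.

## II. Data publishing algorithm

A dataset is a list of $n$ points $(X_i,Y_i)\in[0,1]^{d_X}\times[0,1]^{d_Y}$. (The further normalization $\|X_i\|,\|Y_i\|\le1$ made in [1] will not be needed.) Fix $1\le\ell\le n$ and $\sigma_X,\sigma_Y>0$. To form one *mixture*, draw a uniformly random $\ell$-element set $S\subseteq\{1,\dots,n\}$ and output

$$\Big(\frac1\ell\sum_{i\in S}X_i+U,\ \ \frac1\ell\sum_{i\in S}Y_i+V\Big),$$

where $U\sim N(0,\sigma_X^2I)$, $V\sim N(0,\sigma_Y^2I)$ and $S$ are independent. DPMix($\ell$) publishes $T$ independent mixtures.

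Set

$$p=\frac\ell n,\qquad \Delta^2=\frac{d_X}{\sigma_X^2}+\frac{d_Y}{\sigma_Y^2},\qquad \mu=\frac\Delta\ell,\qquad z_i=\frac1\ell\Big(\frac{X_i}{\sigma_X},\frac{Y_i}{\sigma_Y}\Big).$$

Dividing the two output blocks by $\sigma_X$ and $\sigma_Y$ is invertible, so it does not affect privacy. We may thus regard a mixture as $\sum_{i\in S}z_i$ plus standard Gaussian noise, where *any two possible data points $z$ are within distance $\mu$.*

## III. Main Results

We first state the guarantee of [1], together with the improvement that our proof gives. We then bound how much the proof can lose.

### A. Differential privacy guarantees

Two datasets are adjacent, written $D\sim D'$, if after reordering they differ in at most one entry. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$\Pr[\mathcal M(D)\in A]\le e^\varepsilon\Pr[\mathcal M(D')\in A]+\delta$$

for all $D\sim D'$ and all events $A$.

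**Theorem 1 (Privacy guarantee):** For every $\delta>0$, DPMix($\ell$) is $(\varepsilon,\delta)$-DP with

$$\varepsilon=\min_{\alpha\in\{2,3,\dots\}}\Big\{T\varepsilon'_\alpha+\frac{\log(1/\delta)}{\alpha-1}\Big\},\tag{1}$$

where

$$\varepsilon'_\alpha=\frac1{\alpha-1}\log\Big(1+p^2\binom\alpha2\min\big\{4(e^{\mu^2}-1),\,2e^{\mu^2}\big\}+4G(\alpha)\Big),\tag{2}$$

$$G(\alpha)=\sum_{j=3}^\alpha p^j\binom\alpha j\sqrt{B(2\lfloor j/2\rfloor)\,B(2\lceil j/2\rceil)},\qquad B(k)=\sum_{i=0}^k(-1)^i\binom ki e^{i(i-1)\mu^2/2}.$$

The same holds with (2) replaced by the smaller value

$$\varepsilon'_\alpha=\frac1{\alpha-1}\log\Big(1+2p^2\binom\alpha2(e^{\mu^2}-1)+2G(\alpha)\Big).\tag{3}$$

The version with (2) is [1, Theorem 1]. There, the letter $\ell$ denotes both the mixture degree and the argument of $B$. We have separated the two roles as Theorem 4 and equation (10) of [1] dictate.

The full proof is in the appendix and has three steps. Let $P$ and $Q$ be the distributions of one mixture under $D\sim D'$, and let

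$$L=e^{\mu Z-\mu^2/2},\qquad Z\sim N(0,1).\tag{4}$$

Swapping one sampled index shows that $P(A)-(1+pt)Q(A)\le p\,\mathbb E(L-1-t)_+$ for every event $A$ and every $t\ge0$. Integrating in $t$ gives

$$\mathbb E_Q|P/Q-1|^j\le2p^j\,\mathbb E(L-1)_+^j\qquad(j\ge2).$$

The binomial theorem then yields (3), because $B(k)=\mathbb E(1-L)^k$. In particular, one estimate covers both entries of the minimum in (2) and every term of $G(\alpha)$.

### B. Tightness of the analysis

The exact order-$\alpha$ Rényi privacy parameter of one mixture is $(\log M_\alpha)/(\alpha-1)$, where $M_\alpha=\sup_{D\sim D'}\mathbb E_Q(P/Q)^\alpha$. The next statement is not needed for Theorem 1.

**Theorem 2 (Two-sided bound):** Let the rescaled data points range over any compact set of diameter $\mu$, and define $L$ by (4). For every integer $\alpha\ge2$,

$$1+K_\alpha\le M_\alpha\le1+2K_\alpha,\qquad K_\alpha=\sum_{j=2}^\alpha\binom\alpha jp^j\,\mathbb E(L-1)_+^j.$$

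Since $\log(1+2K)\le2\log(1+K)$, the upper bound overestimates the Rényi parameter by a factor of at most two.

## IV. Conclusion

The privacy guarantee of DPMix follows, with smaller constants, from a bound on single events integrated over a threshold. The ternary divergences, their conversion lemmas and the additional hypotheses of [2] can all be dispensed with.

## Appendix: Proofs

### A. Proof of Theorem 1

The order of the data is irrelevant to the algorithm, so let $D=(z_i)$ and $D'=(z_i')$ agree except at index 1. Let $P$ and $Q$ be the corresponding densities of one mixture. Both are positive everywhere. Put $R=P/Q$.

**Step 1: A single event.** If $f=N(a,I)$ and $g=N(b,I)$ with $\|a-b\|\le\mu$, then for every event $A$ and every $t\ge0$,

$$f(A)-(1+t)g(A)\le\mathbb E(L-1-t)_+.\tag{5}$$

Indeed, we may assume $\|a-b\|=\mu$: append to $a$ and $b$ one more coordinate that makes up the missing distance, and replace $A$ by $A\times\mathbb R$. Then $f/g$ has the law of $L$ under $g$, and the left side of (5) equals $\mathbb E_g[(f/g-1-t)\mathbf 1_A]$.

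Now draw the uniform $\ell$-set $S$. If $1\in S$, put $S'=S$. Otherwise, obtain $S'$ by replacing a uniformly chosen element of $S$ with 1. By symmetry among the indices $2,\dots,n$, the set $S'$ is uniform among the $\ell$-sets containing 1. Let $f,g,h$ be the Gaussians with covariance $I$ and respective means

$$\sum_{i\in S'}z_i,\qquad\sum_{i\in S'}z_i',\qquad\sum_{i\in S}z_i'.$$

The first mean differs from each of the others in at most one summand, so (5) applies to both $(f,g)$ and $(f,h)$.

Averaging over $(S,S')$, we have $Q=\mathbb E[h]$. We also have $P-Q=p\,\mathbb E[f-g]$, because index 1 is sampled with probability $p$ and samples that omit it contribute equally to $P$ and $Q$. Hence

$$\begin{aligned}P(A)-(1+pt)Q(A)&=p\,\mathbb E\big[f(A)-g(A)-t\,h(A)\big]\\&\le p\,\mathbb E\big[f(A)-(1+t)\min\{g(A),h(A)\}\big]\\&\le p\,\mathbb E(L-1-t)_+.\end{aligned}\tag{6}$$

**Step 2: Integration.** Take $A=\{R>1+pt\}$ in (6) and divide by $p$:

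$$\mathbb E_Q\Big(\frac{R-1}p-t\Big)_+\le\mathbb E(L-1-t)_+.$$

For $j\ge2$ and real $x$ we have $x_+^j=j(j-1)\int_0^\infty t^{j-2}(x-t)_+\,dt$. By Tonelli's theorem, therefore,

$$\int\frac{(P-Q)_+^j}{Q^{j-1}}=\mathbb E_Q(R-1)_+^j\le p^j\,\mathbb E(L-1)_+^j.$$

Adjacency is symmetric, so this also holds with $P$ and $Q$ exchanged. Where $Q>P$, replacing the denominator $Q^{j-1}$ by $P^{j-1}$ only increases the integrand below. Thus

$$\mathbb E_Q|R-1|^j=\int\frac{|P-Q|^j}{Q^{j-1}}\le\int\frac{(P-Q)_+^j}{Q^{j-1}}+\int\frac{(Q-P)_+^j}{P^{j-1}}\le2p^j\,\mathbb E(L-1)_+^j.\tag{7}$$

**Step 3: Expansion.** Fix an integer $\alpha\ge2$. Since $\mathbb E_Q(R-1)=0$, the binomial theorem and (7) give

$$\mathbb E_QR^\alpha\le1+2\sum_{j=2}^\alpha\binom\alpha jp^j\,\mathbb E(L-1)_+^j.\tag{8}$$

From $\mathbb EL^i=e^{i(i-1)\mu^2/2}$ we get $B(k)=\mathbb E(1-L)^k$. By Cauchy–Schwarz,

$$\mathbb E(L-1)_+^j\le\mathbb E\big[|L-1|^{\lfloor j/2\rfloor}|L-1|^{\lceil j/2\rceil}\big]\le\sqrt{B(2\lfloor j/2\rfloor)\,B(2\lceil j/2\rceil)}.$$

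For $j=2$ the right side is $e^{\mu^2}-1$. So $\mathbb E_QR^\alpha\le e^{(\alpha-1)\varepsilon'_\alpha}$ with $\varepsilon'_\alpha$ as in (3). The same bound holds with (2), since $G(\alpha)\ge0$ and $2(e^{\mu^2}-1)$ is below both entries of the minimum.

Finally, the $T$ mixtures have joint laws $\bar P=P^{\otimes T}$ and $\bar Q=Q^{\otimes T}$. By independence, $\bar R=\bar P/\bar Q$ satisfies $\mathbb E_{\bar Q}\bar R^\alpha\le e^{T(\alpha-1)\varepsilon'_\alpha}$. Put $\varepsilon=T\varepsilon'_\alpha+\log(1/\delta)/(\alpha-1)$. Considering the cases $\bar R\le e^\varepsilon$ and $\bar R>e^\varepsilon$ shows that $\bar R\le e^\varepsilon+e^{-(\alpha-1)\varepsilon}\bar R^\alpha$. Integrating this against $\bar Q$ over any event $A$ gives

$$\bar P(A)\le e^\varepsilon\bar Q(A)+e^{(\alpha-1)(T\varepsilon'_\alpha-\varepsilon)}=e^\varepsilon\bar Q(A)+\delta.$$

This holds for every $\alpha$, and minimizing over $\alpha$ proves (1). ∎

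### B. Proof of Theorem 2

The upper bound is (8), whose proof used only that any two data points are within distance $\mu$.

For the lower bound, choose points $z,z'$ at distance $\mu$. Let $D'$ consist of $n$ copies of $z'$, and obtain $D$ by changing one copy to $z$. Then $Q=N(\ell z',I)$ and $P=(1-p)Q+pN(\ell z'+z-z',I)$. Under $Q$, the variable $R-1$ therefore has the law of $p(L-1)$.

The function $\phi(x)=(1+x)^\alpha-1-\alpha x$ vanishes at 0 and is nonnegative on $[-1,\infty)$ by Bernoulli's inequality. Hence

$$M_\alpha\ge1+\mathbb E\,\phi\big(p(L-1)\big)\ge1+\mathbb E\,\phi\big(p(L-1)_+\big)=1+K_\alpha.\qquad∎$$
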